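# Blockwise Least-Correlated Component Analysis Can Stall Even When Each Block Contains Almost All Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative least-correlated component analysis (nLCA) separates two dependent images in closed form. We ask whether N sources can be separated by applying its principle to k channels at a time, given noiseless data and a pure sample of every source. When correlation is measured by the determinant of the correlation matrix, we construct, for every odd N ≥ 3, a mixture that every nontrivial step on fewer than N channels makes more correlated. This is sharp, and exact steps on N−1 channels fail on a whole neighborhood of the example. For large N, we also construct a sparse mixing matrix that stalls all blocks of size up to $N-N^{5/6+\varepsilon}$. It does so for all sources under the volume criterion, and under the correlation criterion for all equal-norm sources whose correlations exceed a fixed positive constant. Finally, for independent uniform mixing weights, iterating the two-channel formula changes each output's composition by only $O(\log N/N)$, with high probability.

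## 1 Introduction

Biomarker images are non-negative and often strongly correlated. Wang, Wang, Chan and Chi [1] showed that two such images, each with a pure sample, are recovered by minimizing the correlation of non-negative outputs. They left more than two sources for further study. Volume maximization [2, 3] and convex analysis [4] have since solved that case by processing all channels together.

Independent component analysis is commonly extended in another way, by applying a two-channel solver repeatedly [5]. Two- and three-channel moves have also been used under non-negativity constraints [6]. This suggests asking how many channels nLCA must process together if it is not to get stuck.

The closest earlier results give two obstructions. Richman and Schneider [7] found non-negative matrices with no nontrivial non-negative factorization, and Johansen [8] studied products of two-channel stochastic matrices. These results concern steps whose inverse is non-negative, a property that least-correlation steps on three or more channels need not have. Cover-free families [9] obstruct general steps, but only for blocks of size up to about $\sqrt N$ (Remark 1).

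We allow steps with arbitrary signs and obtain an obstruction at block size $N-1$ for odd $N$, the largest possible. To our knowledge, no obstruction to such steps was known beyond the cover-free range. Section 2 states the model and the results, and Section 3 gives an example and a discussion. The proofs are in the Appendix.

## 2 Blockwise Least-Correlated Component Analysis

Let the rows of the $N\times L$ matrix $S$ be the sources $s_1,\dots,s_N$, and let $AS$ be the observations. At any stage the outputs are the rows of $GS$, with $G=A$ initially. Write $g_i$ for the rows of $G$, $e_i$ for the unit row vectors, and $J$ for the all-ones matrix.

As in [1], the correlation of two signals is the cosine of their angle. Define

$$\Phi_\Gamma(G)=\frac{(\det G)^2}{\prod_i g_i\Gamma g_i^T},\tag{1}$$

which is unchanged by rescaling rows. We consider two criteria, both to be maximized.

- The **correlation criterion** takes $\Gamma=SS^T$. Then $\Phi_\Gamma\det\Gamma$ is the determinant of the outputs' correlation matrix. For two outputs this is $1-\rho^2$.
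- The **volume criterion** of [2] takes $\Gamma=J$.

### 2.1 Model Assumptions

We use the $N$-source form of the assumptions in [1].

- (A1) The sources are non-negative and linearly independent.
- (A2) The $N\times N$ matrix $A$ is non-negative.
- (A3) $A$ is nonsingular.
- (A4) $A\mathbf 1=\mathbf 1$.
- (A5) Each source has a sample at which it alone is nonzero.

By (A5), the outputs are non-negative exactly when $G\ge0$.

A **$k$-channel step** multiplies $k$ chosen outputs by a nonsingular matrix $W$ with $W\mathbf 1=\mathbf 1$, keeping them non-negative. It is **exact** if it maximizes the criterion for the chosen channels. Evaluating the criterion on these $k$ outputs alone gives the same maximizers, since both Gram determinants are multiplied by $(\det W)^2$. For $k=2$, either criterion gives the closed form of [1].

A matrix $A$ that is not a permutation matrix is **$k$-stalled** if every step on at most $k$ channels either permutes the outputs or strictly lowers the criterion.

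### 2.2 Theory and Methods

One exact $N$-channel step always separates the sources. Indeed, Hadamard's inequality and non-negativity give

$$(\det G)^2\prod_l\Gamma_{ll}\le\prod_i\sum_l G_{il}^2\Gamma_{ll}\le\prod_i g_i\Gamma g_i^T.\tag{2}$$

Equality throughout forces disjoint row supports, so $G$ is a permutation matrix. For the volume criterion this is the identifiability result of [2]. Omitting a single channel can destroy the guarantee.

**Theorem 1 (Stalling Theorem).** Let $N\ge3$, and let $q$ be the largest odd integer not exceeding $N$. Let $A_0$ have rows

$$a_t=\tfrac12(e_t+e_{t+1})\quad(t<q),\qquad a_q=\tfrac12(e_q+e_1),$$

together with $a_N=e_N$ if $N$ is even. There are sources satisfying (A1) and (A5), with Gram matrix $\Gamma_*$, for which the following hold under the correlation criterion.

(a) $A_0$ is $(N-1)$-stalled if $N$ is odd, and $(N-2)$-stalled if $N$ is even.

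(b) Let $N$ be odd and $\eta>0$. Suppose $A$ and $S$ satisfy (A1)–(A5) and $(A,SS^T)$ is sufficiently close to $(A_0,\Gamma_*)$. Then every sequence of exact steps, each on $N-1$ channels, keeps $G$ entrywise within $\eta$ of $A_0$, up to row order.

The proof is in Section 4.1. Part (b) includes strictly positive mixing matrices. Every output remains an almost equal mixture of two sources, however the blocks are scheduled.

The sources in Theorem 1 are specially chosen. With slightly smaller blocks, one mixing matrix stalls a large class of sources simultaneously.

**Theorem 2.** Fix $0<\gamma\le1$ and $0<\varepsilon<1/6$. For all sufficiently large $N$, there is a matrix $A$ satisfying (A2)–(A4), with entries at most $\gamma$, that is $k$-stalled for

$$k\le N-N^{5/6+\varepsilon}$$

under $\Phi_\Gamma$ for every symmetric $\Gamma$ with entries in $[\gamma,1]$.

The proof is in Section 4.2. The theorem covers the volume criterion for all sources satisfying (A1) and (A5). It covers the correlation criterion when these sources also have equal norms and pairwise correlations at least $\gamma$. Its range cannot be extended to $k=N-1$.

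**Theorem 3.** Let $N\ge5$ and assume (A1)–(A5). Under the volume criterion, four exact $(N-1)$-channel steps separate the sources, for a suitable choice of channels and maximizers.

For the original two-channel formula, failure requires no special mixing matrix.

**Theorem 4.** Form $A$ by normalizing the rows of a matrix of independent uniform $[0,1]$ entries. With probability tending to one as $N\to\infty$, the following holds for all sources satisfying (A1) and (A5). After any sequence of exact two-channel steps, the outputs can be ordered so that

$$\max_i\|g_i-A_i\|_1\le 62\lceil24\ln N\rceil/N,$$

where $A_i$ is the $i$th row of $A$.

Theorems 3 and 4 are proved in Sections 4.3 and 4.4.

**Remark 1.** All $k$-channel steps from $A$ have $W\ge0$ exactly when no row support is covered by $k-1$ others, that is, when the supports are $(k-1)$-cover-free. Suppose this holds for a non-permutation matrix and $3\le k\le N$. Some row has no private column, so its support has at least $k$ points. Deleting that row and its support leaves a $(k-2)$-cover-free family of $N-1$ sets on at most $N-k$ points.

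Hu and Zhang [10] proved that an $r$-cover-free family with more sets than points has at least $(r+1)^2$ points. Hence $N\ge k^2-k+1$, and projective planes of order $k-1$ attain equality. For large $N$, the examples of Theorems 1 and 2 therefore do admit steps that subtract channels. The criterion rejects all of them.

## 3 Example and Discussion

Take $N=5$ in Theorem 1, with the sources of Section 4.1 for $\kappa=0$. Replace the first output by

$$y_1-y_2+y_3=\tfrac12(s_1+s_4).$$

Three outputs now involve only $s_1,s_4,s_5$, so a three-channel step recovers these sources. Two-channel steps then recover $s_3$ and $s_2$. However, the first replacement multiplies the correlation criterion by $(1+\delta)/(1+3\delta)<1$. A short route to separation exists, but it begins by increasing correlation.

These results limit blockwise optimization. The mixtures themselves are identifiable, by (2). They also leave open the use of annealing [6] and of row updates that read all channels [2].

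Three questions remain. For even $N$, Theorem 1 does not decide the case $k=N-1$. For the volume criterion, there is a gap between Theorems 2 and 3. Finally, the matrix in Theorem 2 has exact zeros, and we do not prove that its stalling survives when they are perturbed.

## 4 Appendix

### 4.1 Proof of Theorem 1

The cyclic zero pattern is one of the prime patterns of [7]. We choose the sources so that it also resists steps of arbitrary sign.

**The sources.** Since $q$ is odd, $A_0$ is invertible. Fix $\delta>0$ with $2\delta\|A_0^{-1}\|^2\le1/N$, using the spectral norm. Let $C$ be the adjacency matrix of the $N$-cycle. For $0\le\kappa<\delta/2$, put

$$\Theta=A_0^{-1}(\delta I-\kappa C)A_0^{-T},\qquad\Gamma_\kappa=J+\Theta.$$

Then $\Theta$ is positive definite and $\|\Theta\|\le1/N$. For small $\nu>0$, let $V=(\Theta-\nu^2I)^{1/2}$ and

$$S=\left[\ \nu I,\quad\frac{J/\sqrt N+V}{\sqrt2},\quad\frac{J/\sqrt N-V}{\sqrt2}\ \right].$$

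The entries of $V$ have modulus at most $N^{-1/2}$. Thus $S$ satisfies (A1) and (A5), and $SS^T=\Gamma_\kappa$. The observations have Gram matrix $J+\delta I-\kappa C$.

**Part (a), with $\kappa=0$.** A step on at most $q-1$ channels omits a row of the cycle, which we may take to be $a_q$. Padding $W$ with an identity block, we may assume that it acts on the matrix $A_K$ of all other rows. Each new row lies in

$$P=\Big\{y\ge0:\ \sum_l y_l=1,\quad\sum_{l\le q}(-1)^ly_l=0\Big\}.$$

The vertices of $P$ are $e_N$, if $N$ is even, and the vectors

$$\tfrac12(e_i+e_j)=a_i-a_{i+1}+\dots+a_{j-1},\qquad i<j\le q,\quad j-i\text{ odd}.\tag{3}$$

If all new rows are vertices, sign changes of rows and columns turn $W$ into a zero-one matrix with consecutive ones in each row. Such matrices are totally unimodular. The determinant is affine in each row, so $|\det W|\le1$ for every step.

Let $w_r$ be the rows of $W$. The weighted arithmetic-geometric mean inequality gives

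$$\frac{1+\delta\|w_r\|_2^2}{1+\delta}\ge\|w_r\|_2^{2\delta/(1+\delta)}.$$

Together with Hadamard's inequality, this shows that the step multiplies the criterion by

$$(\det W)^2\prod_r\frac{1+\delta}{1+\delta\|w_r\|_2^2}\le|\det W|^{2/(1+\delta)}\le1.\tag{4}$$

Equality requires orthogonal rows of unit length. In that case $Y=WA_K$ satisfies $Y^TY=A_K^TA_K$. The off-diagonal entries of this matrix vanish except at the pairs $\{t,t+1\}$ with $t<q$. Since $Y\ge0$, each row of $Y$ is supported on one such pair or on a single index. The only such vectors in $P$ are the rows of $A_K$. Hence $W$ is a permutation matrix. For even $N$, take $\Gamma_*=\Gamma_0$.

**Making the maximum stable.** Let $N$ be odd. The matrices $W$ for which all rows of $WA_K$ lie in $P$ form a polytope with vertex $I$. Near $I$, let $f_\kappa(W)$ be the logarithm of the factor by which the step multiplies $\Phi_{\Gamma_\kappa}$. Write $f_\kappa=f_0+\kappa\psi_\kappa$. Then $\psi_\kappa(W)$ is jointly smooth, $\psi_\kappa(I)=0$, and

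$$\psi_0(W)=\sum_r\frac{w_rCw_r^T}{1+\delta\|w_r\|_2^2},$$

where the omitted coordinate of $w_r$ is zero.

The tangent cone at $I$ is generated by moving one row $e_r$ toward a coefficient vector $x\ne e_r$ from (3). In such a direction, with cyclic indices,

$$f_0'=\frac{2(x_r-1)}{1+\delta},\qquad\psi_0'=\frac{2(x_{r-1}+x_{r+1})}{1+\delta}.$$

Either $x_r\le0$, or $x_r=1$ and $x_{r-1}+x_{r+1}\le-1$. So for a large constant $b$, the function $bf_0+\psi_0$ has negative derivative in every generating direction. Consequently $bf_0+\psi_\kappa<0$ on a fixed punctured neighborhood of $I$ in the polytope, for all small $\kappa$. Since $f_0\le0$,

$$f_\kappa=(1-\kappa b)f_0+\kappa(bf_0+\psi_\kappa)$$

is negative there for small $\kappa>0$, and has negative derivative in every generating direction. Outside this neighborhood and its row permutations, (4) is bounded away from one by compactness, and remains so for small $\kappa$.

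Fix such a $\kappa>0$ and set $\Gamma_*=\Gamma_\kappa$. Then (a) holds for $\Gamma_*$. The derivatives are now strictly negative, so the same local and compactness arguments give (a) for every symmetric $\Gamma$ near $\Gamma_*$.

**Part (b).** Let $G$ be near $A_0$. By cyclic symmetry, consider a step omitting row $N$. The other rows span a hyperplane with a normal $h$ close to $((-1)^l)_l$. Put $\Delta=\operatorname{diag}(1/|h_l|)$.

The map $y\mapsto y\Delta$ sends the cone over $P$ onto the non-negative part of this hyperplane. Since (1) ignores row scaling, the exact step for $(G,\Gamma)$ corresponds to the exact step for $(A_0,\Delta\Gamma\Delta)$. The new rows are therefore proportional to $a_t\Delta$, $t<N$.

These rows have the supports of the $a_t$ and tend to $a_t$ as $G\to A_0$. A row that already has the correct support is unchanged, because the hyperplane contains only one non-negative ray with that support. Hence $G$ changes at most twice: at the first step, and at the first step omitting a different row. Continuity proves (b). ∎

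### 4.2 Proof of Theorem 2

We treat concentrated and spread vectors separately, as in delocalization arguments [13]. The final use of Hadamard's inequality follows the identifiability argument of [3].

Put $m=\lceil16/\gamma\rceil$. Choose an integer $d$ so large that

$$\theta:=25/d\le\gamma/(144m),\qquad5/d\le\Lambda^{\varepsilon-1},\quad\text{where }\Lambda=2d+1.$$

Let $c=\lceil N^{5/6+\varepsilon}\rceil$ and $\lambda=(\ln N)^2$. Throughout, $N$ is sufficiently large.

**Construction.** There are $\alpha=\alpha(d)>0$ and $d$-regular bipartite graphs on $N+N$ vertices in which every left set $R$ with $|R|\le\alpha N$ has at least $(d-2)|R|$ neighbors [11]. Let $H$ be the biadjacency matrix divided by $d$. By [12], this expansion implies

$$\|xH\|_1\ge(1-4/d)\|x\|_1\quad\text{whenever }|\operatorname{supp}x|\le\alpha N.\tag{5}$$

Let $D_{jl}=\xi_{jl}U_{jl}/(2d\lambda)$, with all variables independent. Here $U_{jl}$ is uniform on $[0,1]$, $\xi_{ll}=1$, and $\xi_{jl}$ is Bernoulli with mean $\lambda/N$ for $j\ne l$. Put $M=H+D$, and let $\Omega_i$ be the support of its row $M_i$.

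Given $\xi$, the polynomial $\det M$ contains the monomial $\prod_lU_{ll}$. Thus $M$ is almost surely nonsingular. With probability tending to one:

- Each row and column of $D$ has at most $2\lambda$ nonzero entries, by Chernoff's bound, and hence has sum at most $1/d$.
- Each row of $D$ shares at most three positions with each row of $H$. Indeed, the probability that some pair shares three positions off the diagonal of $D$ is at most $N^2(d\lambda/N)^3$.

By expansion, two rows of $H$ share at most four positions. Therefore

$$|\Omega_i|\le d+2\lambda,\qquad\sum_{l\in\Omega_i}M_{jl}\le8/d\quad(j\ne i).\tag{6}$$

**Step 1: vertices have few large coordinates.** For $|K|=N-c$, define the polytope

$$B_K=\{x:\operatorname{supp}x\subseteq K,\ \|xM\|_1\le1\}.$$

Let $x$ be a vertex and $Z$ the zero set of $xM$. The vectors $v$ supported on $K$ with $(vM)_Z=0$ form a line. Otherwise some nonzero such $v$ would satisfy $\sum_l\operatorname{sign}((xM)_l)(vM)_l=0$, and $x\pm tv$ would lie in $B_K$ for small $t$. Hence a set $Z_0$ of $N-c-1$ columns determines $x$ up to scale.

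Fix $K$ and $Z_0$, and condition on the columns in $Z_0$. Suppose they determine a line whose generator $v$ has more than $\alpha N$ nonzero entries. Scale $v$ so that its $(\lfloor\alpha N\rfloor+1)$th largest modulus is one.

For $l\notin Z_0$, some $j$ has $|v_j|\ge1$ and $\xi_{jl}=1$, except with probability at most $e^{-\alpha\lambda}$. In that case $(vM)_l$ has conditional density at most $2d\lambda$. Taking $u=c^2/(200d\lambda N^2)$ gives

$$\mathbb E\,e^{-|(vM)_l|/u}\le e^{-\alpha\lambda}+4d\lambda u=e^{-\alpha\lambda}+\frac{c^2}{50N^2}.$$

These $c+1$ columns are independent, so

$$\Pr\{\|vM\|_1\le u(c+1)\}\le\Big[e\Big(e^{-\alpha\lambda}+\frac{c^2}{50N^2}\Big)\Big]^{c+1}.$$

There are at most $(eN/c)^{2c+2}$ pairs $(K,Z_0)$. The total failure probability is at most $(e^3/50+o(1))^{c+1}$, which tends to zero.

Fix an $M$ with all these properties. At every vertex of every $B_K$, all but at most $\alpha N$ coordinates have modulus at most

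$$\frac1{u(c+1)}\le\tau_0:=N^{-1/2-2\varepsilon}.$$

**Step 2: controlling the large coordinates.** For a vertex $x$, put $F(\tau)=\sum_j(|x_j|-\tau)_+$. For $\tau\ge\tau_0$, let $x'_j=\operatorname{sign}(x_j)(|x_j|-\tau)_+$. Then (5) applies to $x'$, and $\|x'\|_1=F(\tau)$.

We have $x'H=xM-(x-x')M-x'D$, and the column sums of $M$ are at most two. So every set $T$ of columns satisfies

$$\|(x'H)_T\|_1\le1+2\tau|T|+F(\tau)/d.\tag{7}$$

Taking all columns and using (5) gives $F(\tau_0)\le2+4N\tau_0$.

Next let $R=\{j:|x_j|>\Lambda\tau\}$, and let $T$ be its set of neighbors in the graph, so that $|T|\le d|R|$. Outside $T$, the vector $x'H$ has $\ell_1$ norm at most $F(\tau)-\|x'_R\|_1$. By (5),

$$\|(x'H)_T\|_1\ge\|x'_R\|_1-\tfrac4dF(\tau)=F(\Lambda\tau)+2d\tau|R|-\tfrac4dF(\tau).$$

Comparison with (7) gives $F(\Lambda\tau)\le1+5F(\tau)/d$. By induction,

$$F(\Lambda^r\tau_0)\le2+4N\tau_0(5/d)^r.$$

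The function $F$ is non-increasing, and $F(\tau)\le2+5N\tau_0$ for $\tau<\tau_0$. Hence, for all $\tau>0$,

$$F(\tau)\le2+4\Lambda N\tau_0^{2-\varepsilon}\tau^{\varepsilon-1}\le2+N^{-3\varepsilon}\tau^{\varepsilon-1}.\tag{8}$$

For fixed $\tau$, $F$ is convex in $x$. Thus (8) holds throughout $B_K$.

We deduce that every $w$ with at least $c$ zero coordinates satisfies

$$\|w\|_2^2\le4\|w\|_\infty\|wM\|_1+\theta\|wM\|_1^2,\tag{9}$$

$$\|(wM)_{\Omega_i}\|_1\le\theta\|wM\|_1\quad\text{if }w_i=0.\tag{10}$$

To see this, normalize $\|wM\|_1=1$ and let $\tau_1=N^{-3\varepsilon}$. By (8), $F(\tau_1)\le3$, so $\|w\|_\infty\le4$. Inserting (8) into

$$\|w\|_2^2=2\int_0^{\|w\|_\infty}F(\tau)\,d\tau$$

gives $\|w\|_2^2\le4\|w\|_\infty+o(1)$, which proves (9). Splitting $w$ at level $\tau_1$ and using (6) bounds the left side of (10) by $24/d+2\tau_1(d+2\lambda)\le\theta$.

**Step 3: non-negative outputs.** Suppose $x$ has at least $c$ zero coordinates and $y=xM\ge0$. Let $p$ retain the $m$ largest positive entries of $x$, or all of them if there are fewer. Put

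$$w=x-p,\qquad z=wM,\qquad\zeta=\|z\|_1.$$

Outside the sets $\Omega_i$ with $p_i>0$, we have $z=y\ge0$. By (10), the negative part of $z$ has $\ell_1$ norm at most $m\theta\zeta$. Since the entries of $\Gamma$ lie in $[\gamma,1]$,

$$(pM)\Gamma z^T\ge(\gamma-2m\theta)\|p\|_1\zeta,\qquad z\Gamma z^T\ge(\gamma-4m\theta)\zeta^2.\tag{11}$$

If $w_j<0$, sum $z$ over $\Omega_j$ and apply (10) to $w-w_je_j$. This yields

$$-m\theta\zeta\le-|w_j|\|M_j\|_1+\theta(\zeta+|w_j|\|M_j\|_1),$$

so $|w_j|\le4m\theta\zeta$. The positive entries of $w$ are at most $\|p\|_1/m$. Thus $\|w\|_\infty\le\|p\|_1/m+4m\theta\zeta$.

Write $\mu_i=M_i\Gamma M_i^T\le4$. Combining this bound with (9) and (11),

$$y\Gamma y^T-\sum_i\mu_ix_i^2\ \ge\ \gamma\sum_{i\ne j}p_ip_j+\Big(2\gamma-4m\theta-\frac{16}m\Big)\|p\|_1\zeta+(\gamma-72m\theta)\zeta^2.\tag{12}$$

All three coefficients are positive. The right side vanishes only when $x$ is a non-negative multiple of a unit vector.

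**Step 4: stalling.** Obtain $A$ by normalizing the rows of $M$. Its entries are at most $2/d\le\gamma$. A step on a set $K$ of at most $N-c$ channels produces rows $y_r=x_rM$, with each $x_r$ supported on $K$. Let $X$ be their square coefficient matrix. By Hadamard's inequality and (12), the criterion is multiplied by

$$\frac{(\det X)^2\prod_{i\in K}\mu_i}{\prod_r y_r\Gamma y_r^T}\le\prod_r\frac{\sum_i\mu_iX_{ri}^2}{y_r\Gamma y_r^T}\le1.$$

Equality forces every $x_r$ to be a positive multiple of a unit vector. Row normalization then makes the step a permutation. ∎

### 4.3 Proof of Theorem 3

Any $N-1$ rows of $G$ span a hyperplane, with normal $h$, say. Put $u_l=1/|h_l|$ when $h_l\ne0$. The section of the unit simplex by this hyperplane has vertices

$$e_l\quad(h_l=0),\qquad\frac{u_ie_i+u_je_j}{u_i+u_j}\quad(h_i>0>h_j).$$

Some volume maximizer consists of vertices. A basis of vertices contains all those of the first kind, together with a spanning tree of the complete bipartite graph between the two sign classes of $h$. By unimodularity of bipartite incidence matrices, its volume is proportional to $\prod(u_i+u_j)^{-1}$ over the tree edges. If one sign class is empty, the other is a single index and there are no edges.

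Otherwise, choose a center minimizing $u$ in each class, and join every index to the opposite center. Each edge outside this double star has the largest value of $u_i+u_j$ on the cycle it closes. The double star is therefore optimal. Use it in the first two steps, omitting a different row each time. Every row of $G$ now has at most two nonzero entries.

Some column has only one nonzero entry. Otherwise every row and column would have exactly two. The last double star would then span all $N\ge5$ indices, and one of its centers would have degree at least three, a contradiction.

Suppose column $l$ is nonzero only in row $r$. Omit that row. The others span $\{y_l=0\}$, so by (2) the third step returns all $e_t$ with $t\ne l$. Finally, omit a row $e_t$ with $t$ outside the support of row $r$. The others span $\{y_t=0\}$, and the fourth step completes the separation. ∎

### 4.4 Proof of Theorem 4

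Let $U$ be the unnormalized matrix, which is almost surely nonsingular. Put $t=\lceil24\ln N\rceil$, and let $T_i$ index the $t$ smallest entries of row $i$. By the Chernoff and Hoeffding bounds, with probability tending to one, all row sums lie in $[N/3,N]$ and

$$U_{il}\le2t/N\quad(l\in T_i),\qquad\sum_{l\in T_i}U_{jl}\ge t/4\quad(j\ne i).$$

The second bound fails for a given pair with probability at most $e^{-t/8}\le N^{-3}$, since $T_i$ is independent of row $j$.

An exact two-channel step moves two rows outward along their common line to the boundary of the simplex. Perform each such motion continuously. Throughout the resulting path, $A=BG$, where $B$ is row-stochastic, varies continuously and starts at $I$.

Suppose $\beta=\max_i(1-B_{ii})$ reaches $31t/N$, with the maximum attained at row $i$. For large $N$,

$$G_{jl}\le\frac{A_{jl}}{1-\beta}\le\frac4N,\qquad G_{jl}\ge A_{jl}-\frac{4\beta}N.$$

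Hence $\sum_{l\in T_i}G_{jl}\ge t/(5N)$ for every $j\ne i$. It follows that

$$\frac{6t^2}{N^2}\ge\sum_{l\in T_i}A_{il}\ge\sum_{j\ne i}B_{ij}\sum_{l\in T_i}G_{jl}\ge\frac{\beta t}{5N}.$$

This gives $\beta\le30t/N$, a contradiction. Thus $\beta<31t/N$ at all times, and $\|A_i-g_i\|_1\le2\beta\le62t/N$ for every $i$. ∎
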